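# Forward Contracting Under Uncertainty Can Reproduce Any Smooth Game on a Cube

Claude

*Autonomous unpublished manuscript*

We study the two-settlement Cournot market with affine demand, linear costs, and no capacity limits, in which firms choose forward positions before demand and costs are known. Shanbhag, Infanger, and Glynn (2011) obtained existence theory and a convergent decomposition scheme for a conjectured variant of this game. We identify an obstacle to extending these results to the original game when costs may be arbitrarily correlated.

Every $n$-player game with smooth payoffs on a cube is reproduced by such a market with $n+1$ firms. The payoffs agree up to a positive factor and strategically irrelevant terms, and the pure equilibria correspond exactly. In general, $n$ firms do not suffice. The markets representing different games can have identical spot prices and identical expected outputs on any prescribed bounded set of forward positions, and hence the same conjectured equilibria in that set. The representation is exact with a continuum of scenarios, and its marginal profits can be uniformly approximated with finitely many.

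It follows that any compact set can occur, up to an affine embedding, as the set of equilibria. Moreover, a method that observes only the price distribution, expected outputs, and expected profits on a bounded set of positions needs $\Omega(\varepsilon^{-n/(n+1)})$ queries to find an $\varepsilon$-equilibrium, even when an exact equilibrium exists.

*Subject classifications:* games, noncooperative; complementarity; stochastic programming.

## 1. Introduction

Most wholesale electricity is sold in two stages. Generators first sign forward contracts and later compete in a spot market, once load and fuel prices are known. The standard model of this sequence is due to Allaz (1992) and Allaz and Vila (1993). Since outputs cannot be negative, its spot market is a complementarity problem and its forward market is a multi-leader multi-follower game.

Su (2007) proved that the deterministic game has an equilibrium when firms have different linear costs. Zhang et al. (2010) gave sufficient conditions for existence under uncertain demand, and DeMiguel and Xu (2009) and Cui and Shanbhag (2021) treat related hierarchical games with concave, monotone, or potential structure. Shanbhag et al. (2011) took a different route. They added a constraint, called a conjecture, that equates an affine forward price with the expected spot price. They proved that the conjectured game is solvable, gave a scenario decomposition method for it, and compared it numerically with the original game.

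Their work raises two questions. Does the original game have enough structure to support similar results? If not, can a better conjecture locate its equilibria?

The negative results that we know of concern particular examples. Pang and Fukushima (2005) exhibit a multi-leader game with no equilibrium. Murphy and Smeers (2010) and Cai et al. (2016) find failures of existence in forward markets with capacity limits. Ehrenmann (2004) shows that nonnegative outputs can create manifolds of equilibria in a multi-leader Cournot model. We ask instead which games can arise as forward games.

Our model for this question is the theorem of Sonnenschein (1973), Mantel (1974), and Debreu (1974) on excess demand, together with its extension to equilibrium sets by Mas-Colell (1977). The closest work in oligopoly theory obtains irregular reaction functions or dynamics by choosing preferences or payoff functions (Roberts and Sonnenschein 1977, Rand 1978, Dana and Montrucchio 1986, Corchón and Mas-Colell 1996). Hajiaghayi and Mahdavi (2026) encode polymatrix games in Cournot networks with many markets and nonlinear demand. In our setting there is one market, demand and costs are linear, and only the distribution of the coefficients can be chosen.

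The paper contributes the following results.

1. Every smooth $n$-player game on a cube is strategically equivalent to an uncapacitated forward game with $n+1$ firms. The representing markets can share their prices and expected outputs on any given bounded set of positions (Theorem 10). Finitely many scenarios suffice for approximation (Proposition 11).

2. The extra firm is necessary, and the cube must be placed where positions vary by at most a factor of two (Proposition 12). Random capacities remove the second restriction (Proposition 13).

3. Markets with the same conjectured equilibria in that bounded set may have different unique equilibria, or none. Equilibrium sets and Gauss–Seidel dynamics can be prescribed (Corollaries 14 and 15).

4. Methods that see only aggregate information cannot have a uniform geometric rate for the original game, although they have one for the conjectured game (Theorem 16).

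Section 2 describes the model, and §3 shows how scenarios generate payoffs. The main theorem is proved in §4 and applied in §5. Section 6 concludes.

## 2. The Spot-Forward Model

We use the two-node model of Shanbhag et al. (2011, §2). A *market* with $N$ firms is a bounded random vector $(a,c)\in\mathbb R\times\mathbb R^N$, and a *scenario* is a realization of it. Table 1 lists the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $a$, $c_i$ | Demand intercept and unit cost of firm $i$ |
| $u_i=a-c_i$ | Margin of firm $i$ at zero total output |
| $f_i$, $g_i$ | Forward position and output of firm $i$ |
| $Q=\sum_j g_j$, $p=a-Q$ | Total output and spot price |
| $e_j$, $\mathbf 1$, $\partial_d$ | Unit vector, vector of ones, derivative along $d$ |

### 2.1. The Spot Market

Given $f$ and a scenario, firm $i$ maximizes $p(g_i-f_i)-c_ig_i$ over $g_i\ge0$. The equilibrium conditions are

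$$g_i=(u_i+f_i-Q)^+\quad\text{for all } i. \tag{1}$$

They have a unique solution, because $Q-\sum_j(u_j+f_j-Q)^+$ is strictly increasing in $Q$. Firm $i$ is *active* if $g_i>0$. Its scenario profit is $(p-c_i)g_i=g_i(g_i-f_i)$. Its *marginal profit* is the right derivative of this profit in $f_i$. Since the data are bounded, this derivative commutes with expectation.

**Lemma 1.** *Fix a scenario and $f_{-i}$. As $f_i$ increases, $Q$ and $g_i$ are nondecreasing and all other outputs are nonincreasing. The profit of firm $i$ is continuous and piecewise quadratic. Its marginal profit is zero on pieces where it is inactive. On pieces where it is one of $m$ active firms, its marginal profit is*

$$\frac{(m-1)(u_i-Q)-f_i}{m+1}=\frac{(m-1)g_i-mf_i}{m+1}. \tag{2}$$

*Consequently, the marginal profit is*

(a) *nonnegative if $f_i<0$, and positive if the firm is also active;*

(b) *between $-f_i$ and $u_i^+$ if $f_i\ge0$;*

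(c) *nonpositive if $f_i>(N-1)u_i^+$, and negative if the firm is also active.*

**Proof.** Monotonicity follows from (1). If the active set is $\mathcal A$, then $Q=\sum_{j\in\mathcal A}(u_j+f_j)/(m+1)$. Differentiating $(u_i-Q)g_i$ gives (2), and (a)–(c) follow from $Q,g_i\ge0$. □

Our main tool changes the incentives of one firm without affecting anyone else. A *neutral shock* of size $\eta$ to firm $i$ replaces $(a,c_i)$ by $(a+\eta,c_i-\eta)$.

**Lemma 2.** *Suppose $g_i>0$ and $g_i+\eta>0$. A neutral shock to firm $i$ preserves the price and the output and profit of every rival. It changes $g_i$ by $\eta$ and the profit of firm $i$ by $\eta^2+\eta(2g_i-f_i)$.*

**Proof.** The shock adds $2\eta$ to $u_i$ and $\eta$ to every other $u_j$. Adding $\eta$ to both $g_i$ and $Q$ therefore preserves (1). □

### 2.2. The Original and Conjectured Games

When the forward price equals the expected spot price, firm $i$ earns

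$$\pi_i(f)=\mathbb E[g_i(g_i-f_i)]. \tag{3}$$

**Definition 3 (Forward Game).** In the *forward game*, firm $i$ chooses $f_i\in\mathbb R$ to maximize (3). An *equilibrium* is a pure Nash equilibrium. At a *local equilibrium*, each $f_i$ is a local maximizer. At an *$\varepsilon$-equilibrium*, no firm can gain more than $\varepsilon$.

The conjectured game imposes on every firm the constraint

$$a^f-\sum_j f_j=\mathbb E\,p(f), \tag{4}$$

where $a^f$ is a given intercept. Since $\sum_jf_j+\mathbb Ep(f)$ is strictly increasing in each $f_i$, no unilateral deviation from a solution of (4) is feasible. The conjectured equilibria are therefore exactly the solutions of (4) (cf. Shanbhag et al. 2011, Theorem 10).

**Definition 4 (Indistinguishable Markets).** Two markets on the same probability space are *indistinguishable* on a set $\mathcal F$ if, at every $f\in\mathcal F$, they have the same spot price in every scenario and the same expected output for every firm.

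Indistinguishable markets have the same solutions in $\mathcal F$ to (4), and to any other conjecture relating positions to prices and expected outputs. By (3), matching the variances of outputs as well would force the profits to agree on $\mathcal F$.

## 3. Generating Payoffs from Scenarios

Fix $n\ge2$ and $R\ge6$. The firms are $0,1,\dots,n$, and firms $1,\dots,n$ are called *players*. Put

$$X=[5,6]^n,\qquad \mathcal F=[-R,R]^{n+1}.$$

This section shapes the players' profits at the points $f=(6,x)$ with $x\in X$.

A *block* is a finite measure on vectors $u$. We temporarily allow $u_j=-\infty$, in which case firm $j$ is *absent*. Profits in a block are integrals against its measure, so they add across blocks.

### 3.1. An Inversion Formula for Cournot Output

Let $k\ge1$ and $\beta>0$. For $w\in\mathbb R^k$, let $H(w)$ be the unique solution of

$$H=\sum_{j=1}^k(w_j-\beta H)^+. \tag{5}$$

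Define $v_j=e_j+\beta\mathbf 1$ and $D=\prod_{j=1}^k\partial_{e_j}\partial_{v_j}$. The next identity allows us to invert convolution with $H$. Its proof uses integration along rays, as in the theory of multivariate truncated powers (de Boor et al. 1993).

**Proposition 5.** *For every $\psi\in C_c^\infty(\mathbb R^k)$,*

$$H*D\psi=(-\beta\,\partial_{\mathbf 1})^{k-1}\psi. \tag{6}$$

**Proof.** The map

$$x\mapsto w=x+\beta\Big(\sum_jx_j^+\Big)\mathbf 1=\sum_j(x_j^+v_j-x_j^-e_j)$$

is a homeomorphism of $\mathbb R^k$, with inverse $w\mapsto w-\beta H(w)\mathbf 1$. On the orthant whose set of positive coordinates is $P$, it is linear with determinant $1+\beta|P|$. On the image of that orthant, $H(w)=\sum_{j\in P}w_j/(1+\beta|P|)$. Thus the product of $\partial_{e_1}H$ and the determinant is $1$ if $x_1>0$ and $0$ otherwise.

Let $\vartheta=\partial_{v_1}\prod_{j\ge2}\partial_{e_j}\partial_{v_j}\psi$. Integrating by parts and changing variables gives

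$$(H*D\psi)(z)=\int_{x_1>0}\vartheta\Big(z-\sum_j(x_j^+v_j-x_j^-e_j)\Big)\,dx.$$

For any $\phi\in C_c^\infty(\mathbb R^k)$,

$$\int_0^\infty\big[\partial_{e_j}\partial_{v_j}\phi(y-tv_j)+\partial_{e_j}\partial_{v_j}\phi(y+te_j)\big]dt=\partial_{e_j}\phi(y)-\partial_{v_j}\phi(y)=-\beta\,\partial_{\mathbf 1}\phi(y).$$

Hence integration over $x_j$, for $j\ge2$, replaces $\partial_{e_j}\partial_{v_j}$ by $-\beta\partial_{\mathbf 1}$. Integration over $x_1>0$ removes $\partial_{v_1}$. □

We also need an elementary decomposition of a kind familiar from the theory of ridge functions (Pinkus 2015).

**Lemma 6.** *Let $d_1,\dots,d_q\in\mathbb R^k$ be nonzero and pairwise nonparallel, and let $P_s$ be the orthogonal projection onto $d_s^\perp$. Suppose $G$ is smooth on an open ball $B$ centered at the origin and $\partial_{d_1}\cdots\partial_{d_q}G=0$ there. Then $G=\sum_sG_s\circ P_s$ on $B$, with $G_s$ smooth on $P_sB$.*

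**Proof.** For $q=1$, we have $G=G\circ P_1$. For $q>1$, induction gives $\partial_{d_q}G=\sum_{s<q}K_s\circ P_s$. The vector $P_sd_q$ is nonzero. Within the ball $P_sB$, integrate $K_s$ along this vector, starting from the central hyperplane orthogonal to it. This gives a smooth $G_s$ with $\partial_{d_q}(G_s\circ P_s)=K_s\circ P_s$. Now apply the case $q=1$ to $G-\sum_{s<q}G_s\circ P_s$ and the direction $d_q$. □

### 3.2. Switching Blocks

Let $r=2R\sqrt n+1$. In each dimension, let $\chi_t\ge0$ be a smooth function equal to $1$ for $|y|\le t$ and to $0$ for $|y|\ge t+1$.

Fix a player $i$ and disjoint sets $S\ne\emptyset$ and $T$ of its rivals, possibly including firm $0$. The firms in $S$ will switch on and off, while $i$ and the firms in $T$ will always produce. Put $k=|S|$, $\beta=1/(|T|+2)$, and $f_T=\sum_{l\in T}f_l$. Define $z=z^{S,T}(f)\in\mathbb R^S$ by

$$z_j=f_j-\beta(f_i+f_T).$$

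On $\mathcal F$ we have $|z_j|\le 2R$, so $|z|\le r-1$.

The *switching block* $\mathcal B(i,S,T)$ has a parameter $y\in\mathbb R^S$, distributed according to $\chi_{r+2}(y)\,dy$. Its margins are

$$u_i=2\alpha,\qquad u_l=\alpha+b\quad(l\in T),\qquad u_j=\alpha+\beta|T|b-y_j\quad(j\in S),$$

and all other firms are absent. With $H=H(z-y)$, consider the outputs

$$\begin{aligned}
g_j&=(z_j-y_j-\beta H)^+ &&(j\in S),\\
g_l&=2\beta b+f_l-\beta(f_i+f_T+H)&&(l\in T),\\
g_i&=\alpha+f_i-\beta(|T|b+f_i+f_T+H).
\end{aligned}\tag{7}$$

Choose the constant $b$, and then $\alpha$, so large that $g_l>0$ and $g_i\ge2$ for all $f\in\mathcal F$ and $|y|\le r+3$. The outputs (7) sum to $Q=\alpha+\beta(|T|b+f_i+f_T+H)$ and satisfy (1), so they form the spot equilibrium.

By (7), each scenario profit is a polynomial in $f$ whose coefficients are continuous functions of $z-y$. Integration convolves these coefficients with $\chi_{r+2}$. Every firm's profit in the block therefore agrees on $\mathcal F$ with a smooth function on $\mathbb R^{n+1}$.

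Now give firm $i$ a smooth neutral shock $\eta(y)\ge-1$ supported in $|y|\le r+2$. By Lemma 2 and (7), the only profit that changes on $\mathcal F$ is that of firm $i$. It changes by

$$-2\beta\,(H*\eta)(z)+\int\eta^2\,dy+\lambda(f)\int\eta\,dy, \tag{8}$$

where $\lambda$ is affine. Negative shocks are limited by the need to keep firm $i$ active. The next result shows that nonnegative shocks, which may be of any size, are enough.

**Proposition 7.** *Let $i$ be a player and $W\in C^\infty(\mathbb R^n)$. There are smooth nonnegative shocks in the blocks $\mathcal B(i,S,T)$ whose total effect on $\pi_i(6,x)$, for $x\in X$, is*

$$W(x)+P(x_i)+h(x_{-i}),$$

*for some function $h$ and some polynomial $P$ of degree at most two.*

**Proof.** Let $\mathcal C$ be the set of functions on $\mathcal F$ of the form

$$-\sum_{S,T}(H^{S,T}*\rho^{S,T})(z^{S,T}(f))+(\text{a polynomial in } f \text{ of degree at most two}).$$

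Here $H^{S,T}$ is the function (5) for the block, and each $\rho^{S,T}\ge0$ is smooth and supported in $|y|\le r+2$. The set $\mathcal C$ is closed under addition.

We first show, by induction on $k=|S|$, that $V\circ z^{S,T}\in\mathcal C$ for all $S,T$ and all $V\in C^\infty(\mathbb R^S)$. By repeated integration, choose a smooth $\Psi$ with $(-\beta\partial_{\mathbf 1})^{k-1}\Psi=-V$. For a large constant $C$, the function

$$\rho=D(\chi_r\Psi)+C\chi_{r+1}$$

is nonnegative. Put $G=C\,H*\chi_{r+1}$. By (6), on the ball $|z|<r$,

$$V=-H*\rho+G,\qquad DG=C(-\beta\partial_{\mathbf 1})^{k-1}\chi_{r+1}.$$

It remains to show that $G\circ z^{S,T}\in\mathcal C$.

If $k=1$, then $(1+\beta)G''=C$ on the ball, so $G$ is quadratic there.

If $k\ge2$, then $DG=0$ on the ball, and the $2k$ vectors $e_j,v_j$ are pairwise nonparallel. Apply Lemma 6 and multiply each $G_s$ by a cutoff. On $|z|\le r-1$, this expresses $G$ as a sum of globally smooth functions, each constant along some $e_j$ or $v_j$.

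A function constant along $e_j$ is a smooth function of $z^{S\setminus j,\,T}$. A function constant along $v_j$ is a smooth function of $(z_l-\beta'z_j)_{l\in S\setminus j}$, where $\beta'=\beta/(1+\beta)=1/(|T|+3)$. Since $\beta(1-\beta')=\beta'$,

$$z_l-\beta'z_j=f_l-\beta'(f_i+f_T+f_j)=z_l^{S\setminus j,\;T\cup j}.$$

The induction hypothesis applies to every summand, which completes the induction.

When $S$ contains all rivals of $i$, the map $x\mapsto z^{S,\emptyset}(6,x)$ has coordinates $6-x_i/2$ and $x_j-x_i/2$. It is an affine bijection of $\mathbb R^n$. So $W$ is a smooth function of this vector, and by (8) the shocks $\rho^{S,T}/(2\beta)$ produce $W$ plus a polynomial of degree at most two.

Finally, we remove the terms $x_ix_l$, $l\neq i$, from that polynomial. In a block with $k=1$, the shock $\chi_{r+1}$ produces a negative multiple of $z^2$ plus an affine function.

- For $(S,T)=(\{l\},\emptyset)$, we have $z=x_l-x_i/2$, and the coefficient of $x_ix_l$ is positive.
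- For $(S,T)=(\{0\},\{l\})$, we have $z=6-(x_i+x_l)/3$, and that coefficient is negative.

Neither shock creates any other mixed term. A nonnegative multiple of one of them therefore cancels $x_ix_l$. □

### 3.3. Duopoly Blocks

In the *duopoly scenario* $(A,t)$ for player $i$, only firms $i$ and $0$ are present, with $u_i=A$ and $u_0=(A+t)/2-6$. At $f_0=6$, the solution of (1) is

$$g_0=\tfrac13(t-f_i)^+,\qquad g_i=\tfrac12(A+f_i-g_0),$$

provided the second expression is positive. Player $i$ then earns $((A-g_0)^2-f_i^2)/4$, and its marginal profit is

$$\frac{A-g_0}{6}\,1_{\{f_i<t\}}-\frac{f_i}{2}. \tag{9}$$

**Lemma 8.** *Every affine function on $[5,6]$ is the marginal profit of player $i$, at $f_0=6$, in some block of duopoly scenarios.*

**Proof.** Consider three blocks of unit mass. In each, player $i$ is active for all $f_i\in[5,6]$.

1. Let $t$ be uniform on $[5,6]$ and $A=(6-t)/3-4$. By (9), the marginal profit is
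$$M_1=\frac16\int_{f_i}^6\Big(\frac{6-t}3-4-\frac{t-f_i}3\Big)dt-\frac{f_i}2=\frac{f_i}6-4.$$
2. The scenario $(A,t)=(0,5)$ gives $M_2=-f_i/2$.
3. The scenario $(A,t)=(74,6)$ gives $M_3=12-4f_i/9$ for $f_i<6$.

These functions span the affine functions, and $3M_1+\frac19M_2+M_3=0$. Adding a large multiple of this relation makes all coefficients in any representation nonnegative. (At $f_i=6$, the statement refers to the left derivative.) □

## 4. Universality of the Forward Game

### 4.1. A Reference Market

We build in three steps a market $\mathcal M_0$ in which every player is indifferent among its positions on $\{6\}\times X$.

*Step 1.* Let $L\ge0$ be a parameter, and combine the following:

- all switching blocks;
- for each player $i$, a *reserved* second copy $\mathcal B_i^*$ of the switching block in which $S$ contains all rivals of $i$;
- for each firm $j$, a unit mass at which only $j$ is present, with $u_j=1$;
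- for each player, a unit mass at its duopoly scenario $(L,5)$;
- a unit mass at which only firms $0$ and $1$ are present, with $u_0=4R+2L$ and $u_1=4R+L$.

The last scenario results from a neutral shock $L$ to firm $0$ in a scenario where both firms are active throughout $\mathcal F$. In the scenario $(L,5)$, player $i$ earns $(L^2-x_i^2)/4$ at $(6,x)$. Thus, up to an additive constant, each player's total profit on $\{6\}\times X$ is a smooth function that does not depend on $L$.

*Step 2.* For each player, apply Proposition 7 to the negative of this function, leaving the reserved blocks untouched. Cancel the remaining polynomial $P(x_i)$ with a block from Lemma 8. These operations do not affect the other players on $\{6\}\times X$. Now $\pi_i(6,x)$ is independent of $x_i$ on $X$. The total mass $\mu$ does not depend on $L$, and we set $L=36\mu+21$.

*Step 3.* Choose $\bar u\ge R$ exceeding all margins used so far by at least $2$, and put $\bar f=n\bar u$. For each firm $j$, add mass $\mu\bar u$ at a scenario where only $j$ is present, with $u_j=-6$. This scenario contributes nothing while $f_j\le6$. Next, replace every margin $-\infty$ by $-\bar f$. A formerly absent firm remains inactive whenever its position is at most $\bar f$.

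Finally, divide the measure by its total mass $\mu'$. Take $a$ constant and put $c_j=a-u_j$. If $a$ is large, all costs exceed $1$ and all prices on $\mathcal F$ are positive. This defines $\mathcal M_0$.

For a market with firms $0,\dots,n$, the *restricted game* is the $n$-player game on $X$ with payoffs $\pi_i(6,x)$.

**Lemma 9.** *Modify $\mathcal M_0$ by giving each player $i$ a neutral shock $\eta_i$ in $\mathcal B_i^*$, with $|\eta_i|\le1$.*

(a) *The equilibria of the forward game are exactly the points $(6,x)$ with $x$ an equilibrium of the restricted game. The same holds for local equilibria with $f\ge0$.*

(b) *If $f\in\mathcal F$ is an $\varepsilon$-equilibrium, then the point of $X$ nearest to $(f_1,\dots,f_n)$ is a $C\varepsilon$-equilibrium of the restricted game. The constant $C$ does not depend on the shocks.*

**Proof.** All margins remain at most $\bar u$. We claim the following about each firm's profit as a function of its own position, with $\gamma>0$ independent of the shocks.

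(i) $\pi_j$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[\bar f,\infty)$.

(ii) If $f_{-j}\le\bar f$, then $\pi_j$ is strictly increasing on $[-1,0]$ and has slope at most $-\gamma$ on $(6,\bar f)$.

(iii) If $f_{-0}\in[-R,R]^n$, then $\pi_0$ has slope at least $\gamma$ on $(0,6)$.

(iv) If $f_0=6$ and $f_{-i}\le\bar f$, then the profit of player $i$ has slope at least $\gamma$ on $(0,5)$.

Claim (i) follows from Lemma 1(a) and (c). The first part of (ii) follows from Lemma 1(a) and the scenario with $u_j=1$.

For the remaining claims, we compute before dividing by $\mu'$. On $(6,\bar f)$, Steps 1 and 2 contribute at most $\mu\bar u$ to the marginal profit, by Lemma 1(b). Step 3 contributes $-\mu\bar uf_j/2\le-3\mu\bar u$. This proves (ii).

On $(0,6)$, Step 3 contributes nothing, and the negative contributions of Steps 1 and 2 total at most $6\mu$ in absolute value. In the last scenario of Step 1 we have $g_0\ge L$, so (2) gives firm $0$ a marginal profit of at least $(L-12)/3>6\mu$. In the scenario $(L,5)$, (9) gives player $i$ at least $(L-2)/6-3>6\mu$ on $(0,5)$. This proves (iii) and (iv).

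(a) Let $f$ be an equilibrium, or a local equilibrium with $f\ge0$. Suppose its largest coordinate $f_j$ exceeds $\bar f$. In the scenario with $u_j=1$, the number $u_j+f_j$ is positive and strictly larger than that of every rival. By (1), firm $j$ is active there, and it remains so after a small reduction of $f_j$. By Lemma 1(c), this reduction is profitable. Hence $f\le\bar f$.

Claims (i) and (ii) now give $0\le f\le6$. Then (iii) gives $f_0=6$, and (iv) gives $f=(6,x)$ with $x\in X$. So $x$ is an equilibrium, or a local equilibrium, of the restricted game.

Conversely, let $x\in X$. By (i)–(iv), the position $6$ is the unique best response of firm $0$ to $x$. At $(6,x)$, each player's profit is nondecreasing below $5$ and nonincreasing above $6$. An equilibrium or local equilibrium of the restricted game therefore gives one of the forward game.

(b) By (i)–(iii), moving to $6$ gains firm $0$ at least $\gamma\min\{|f_0-6|,6\}$. Since $\mathcal F$ is bounded, $|f_0-6|=O(\varepsilon)$. Profits are Lipschitz on $\mathcal F$, uniformly in the shocks. So after $f_0$ is replaced by $6$, no player gains more than $O(\varepsilon)$ by moving within $[-R,R]$. By (i), (ii), and (iv), every $f_i$ is then within $O(\varepsilon)$ of $[5,6]$. A second use of the Lipschitz bound completes the proof. □

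### 4.2. Representing an Arbitrary Game

A *smooth game* is an $n$-player game on $X$ whose payoffs $U_1,\dots,U_n$ are restrictions of functions in $C^\infty(\mathbb R^n)$. Any other product of nondegenerate compact intervals can be mapped to $X$ by an affine change of each action.

**Theorem 10 (Universality).** *For every smooth game $U$ and every sufficiently small $\kappa>0$, there is an uncapacitated market with $n+1$ firms and linear costs that has the following properties.*

(a) *It is indistinguishable from $\mathcal M_0$ on $\mathcal F$.*

(b) *There are functions $h_i$ such that*
$$\pi_i(6,x)=\kappa U_i(x)+h_i(x_{-i})\qquad(x\in X,\ i=1,\dots,n).$$

(c) *Its equilibria are exactly the points $(6,x)$ with $x$ an equilibrium of $U$. The same holds for local equilibria with $f\ge0$.*

**Proof.** In $\mathcal B_i^*$ we have $k=n$ and $\beta=1/2$. Define $V_i\in C^\infty(\mathbb R^n)$ by $V_i(z(6,x))=U_i(x)$. Choose a smooth $\Psi_i$ with $(-\frac12\partial_{\mathbf 1})^{n-1}\Psi_i=-V_i$, and apply the neutral shock

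$$\eta_i=\kappa\mu'D(\chi_r\Psi_i). \tag{10}$$

For small $\kappa$ we have $|\eta_i|\le1$. Also $\int\eta_i\,dy=0$, because $\eta_i$ is a derivative of a compactly supported function. Lemma 2 now gives (a).

By (6) and (8), the expected profit of player $i$ changes on $\mathcal F$ by

$$\kappa V_i(z(f))+\frac1{\mu'}\int\eta_i^2\,dy. \tag{11}$$

In $\mathcal M_0$, the profit $\pi_i(6,x)$ is independent of $x_i$ on $X$, so (b) follows. Lemma 9(a) gives (c). □

With finitely many scenarios, profits are piecewise quadratic, so (b) cannot hold exactly for every $U$. It does hold approximately.

**Proposition 11 (Finite Sample Spaces).** *Fix finitely many smooth games, a sufficiently small $\kappa>0$, and $\delta>0$. There are markets on one finite probability space, one for each game $U$, that are mutually indistinguishable on $\mathcal F$ and satisfy the conclusion of Lemma 9(a). In each, $\pi_i(6,x)-\kappa U_i(x)$ is $\kappa\delta$-Lipschitz in $x_i$ on $X$.*

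**Proof.** Partition the parameter space of each nonatomic block into cubes of side $s$. Replace each cube of positive mass by an atom of that mass, placed at a point of the cube in the support. In the reserved blocks, replace $\eta_i$ by its average over the cube with respect to the block's measure.

The shocks still have mean zero, so the markets are indistinguishable. The proof of Lemma 9(a) uses only the total mass, the bound $\bar u$, and the atoms of Steps 1 and 3. All of these are preserved.

Fix $f\in\{6\}\times X$. In each block, the active set changes only across a bounded number of hyperplanes in the parameter, and it does not depend on the shock. The cubes meeting these hyperplanes have mass $O(s)$, and marginal profits are bounded. On every other cube, (2) is uniformly Lipschitz in the parameter and the shock, and the shock is itself Lipschitz in the parameter. Expected marginal profits thus change by $O(s)$, uniformly in $f$. Take $s$ small. □

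### 4.3. Limits of the Representation

Theorem 10 uses an extra firm and a short interval of positions. Both restrictions are necessary.

**Proposition 12.** *Consider any uncapacitated market with linear costs and $N$ firms.*

(a) *On $(0,\infty)^N$, in the sense of distributions,*
$$\sum_i\frac1{f_i}\frac{\partial^2\pi_i}{\partial f_i^2}\le0. \tag{12}$$
*Hence no market with $n$ firms represents the game $U_i=(x_i-11/2)^2$ on any box, even allowing affine changes of each action, positive rescaling of each payoff, and terms independent of a player's own action.*

(b) *For fixed $f_{-i}$ and $f_i\ge2f_i'>0$, the marginal profit of firm $i$ at $f_i$ is at most its marginal profit at $f_i'$. Hence Theorem 10 fails if $[5,6]$ is replaced by $[\ell,\ell']$ with $\ell'>2\ell>0$.*

**Proof.** It suffices to prove the two inequalities in a single scenario.

(a) Profits are continuous, and they are quadratic on each polyhedral cell with a fixed active set. Inside a cell with $m$ active firms, the second derivative of a firm's profit in its own position is $-2m/(m+1)^2$ or $0$.

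It remains to consider the facets. The cells are translated images of orthants under the homeomorphism in Proposition 5, with $\beta=1$. So a facet separates an active set $\mathcal A$, of size $m\ge0$, from $\mathcal A\cup\{j\}$. It lies in the zero set of

$$\lambda(f)=u_j+f_j-\frac1{m+1}\sum_{l\in\mathcal A}(u_l+f_l).$$

Let $\nu=\nabla\lambda$ and $\theta=(m+1)/(m+2)$. On crossing into $\lambda>0$, the formula for $g$ changes by $\theta\lambda\nu$. The formula for the profit of firm $i$ therefore changes by $\theta(2g_i-f_i)\nu_i\lambda+O(\lambda^2)$. So the facet contributes the surface density $\theta(2g_i-f_i)\nu_i^3/|\nu|$ to the second derivative in $f_i$. Since $g_j=0$ on the facet,

$$\sum_i\frac{(2g_i-f_i)\nu_i^3}{f_i}\le-1+\frac m{(m+1)^3}<0.$$

This proves (12).

A representation of the stated game would contain an open box on which every profit is decreasing in the firm's own position and has a positive second derivative in it. By Lemma 1(a), that box lies in the positive orthant, which contradicts (12).

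(b) Write $w=u_i-Q$, and let primes denote values at $f_i'$. Lemma 1 gives $w\le w'$. If firm $i$ is inactive just to the right of $f_i'$, then $w\le w'\le-f_i'$, and its marginal profit at $f_i$ is nonpositive. Otherwise $m\le m'$ and $w'\ge-f_i'$, so $2w'+f_i\ge0$. Then

$$\frac{(m-1)w-f_i}{m+1}\le w'-\frac{2w'+f_i}{m+1}\le w'-\frac{2w'+f_i'}{m'+1},$$

and the last expression is the marginal profit at $f_i'$. A strictly convex profit on $[\ell,\ell']$ is therefore impossible. □

The networked model of Shanbhag et al. (2011) also allows random capacities. These remove the restriction on the interval.

**Proposition 13.** *If scenarios may impose capacities $g_j\le\bar g_j$, then Theorem 10 holds with $X=[\ell,6]^n$ for every $\ell\in(0,6)$.*

**Proof.** The scenario profit is now $(u_j-Q)g_j$. Formula (2) and Lemma 1(a)–(c) remain valid when "active" means strictly between the output bounds.

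Replace the first block of Lemma 8 by scenarios in which only player $i$ is present, with $u_i=0$ and capacity $\bar g$. Its marginal profit there is $-(f_i/2)1_{\{f_i<2\bar g\}}$. The function $8/f_i-1/3$ is positive and decreasing on $[\ell,6]$. We may therefore choose a finite, compactly supported measure that gives the event $2\bar g>f_i$ this mass. The resulting marginal profit is again $M_1$.

In the scenarios $(0,5)$ and $(L,5)$, replace $5$ by $\ell$. The bound $g_0\le2$ still holds in $(L,\ell)$, and the rest of the proof is unchanged. □

## 5. Consequences for Conjectures and Algorithms

### 5.1. Equilibrium Sets and Gauss–Seidel Schemes

Let $U^0$ be the game with $U_1^0=-(x_1-x_2)^2$, $U_2^0=(x_1-x_2)^2$, and all other payoffs zero. At any $x\in X$, player 1 can gain $(x_1-x_2)^2$ and player 2 can gain at least $1/4-(x_1-x_2)^2$. One of them can therefore gain at least $1/8$.

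**Corollary 14.** *There are three uncapacitated markets, each with three firms and finitely many scenarios, that are indistinguishable on $\mathcal F$. Their equilibrium sets are $\{(6,6,6)\}$, $\{(6,5,5)\}$, and $\emptyset$. With capacities and a continuum of scenarios, two indistinguishable markets can have the unique equilibria $(6,6,6)$ and $(6,\ell,\ell)$, for any $\ell\in(0,6)$.*

**Proof.** Apply Proposition 11, with $\delta=1/9$, to the games $U_i=x_i$, $U_i=-x_i$, and $U^0$. For the last claim, apply Proposition 13 to the first two games. □

Thus no conjecture based on prices and expected outputs on $\mathcal F$ can decide whether an equilibrium exists. With capacities, no such conjecture predicts the equilibrium positions within any fixed factor.

**Corollary 15.** *Among uncapacitated markets with linear costs, the following hold.*

(a) *For every closed set $E\subseteq[5,6]^d$, some market with $d+3$ firms has equilibrium set $\{6\}\times E\times\{(5,5)\}$. It has no other local equilibrium with $f\ge0$.*

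(b) *Let $\Phi:[5,6]\to[5,6]$ be smooth. In some market with three firms, every sweep of exact best responses, taken in the order $0,1,2$ and started in $\{6\}\times X$, replaces $f_2$ by $\Phi(f_2)$.*

**Proof.** (a) Choose a smooth $\theta\ge0$ on $\mathbb R^d$ with zero set $E$. The first $d$ players choose $x$ and receive zero. The last two choose $s$ and $t$ and receive $-(s-t)^2$ and $(s-5+\theta(x))(s-t)^2$, respectively. Local optimality of $s$ forces $s=t$. Then $t$ is locally optimal exactly when $s=5$ and $x\in E$. These points are also global equilibria. Apply Theorem 10.

(b) Use the payoffs $-(x_1-\Phi(x_2))^2$ and $-(x_2-x_1)^2$. By (i)–(iv) in the proof of Lemma 9, firm $0$ stays at $6$ and the players' best responses lie in $[5,6]$. □

A rescaled logistic map in (b) gives chaotic Gauss–Seidel iterates, although both players' profits are strictly concave in their own positions on $X$.

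### 5.2. A Lower Bound for Aggregate Methods

A scenario decomposition scheme solves the spot markets at trial positions and passes averages to a coordinator. We model this as follows. An *aggregate method* adaptively queries points $f\in\mathcal F$ and finally outputs a point of $\mathcal F$. A query returns the germs at $f$, relative to $\mathcal F$, of the price distribution, the expected outputs, and the expected profits. In particular, it returns all their derivatives that exist. The method may be randomized.

The conjectured game is easy in this model. The map $t\mapsto(a^f-\mathbb Ep(t\mathbf 1))/N$ is a contraction with factor at most $1/(N+1)$, and its fixed point gives a solution $t\mathbf 1$ of (4). When this solution lies in $\mathcal F$, iterating the map and projecting onto $[-R,R]$ locates it within $\varepsilon$ in $O(\log(1/\varepsilon))$ queries.

For the original game, we combine Theorem 10 with the standard device of hiding a small peak (Nemirovski and Yudin 1983).

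**Theorem 16.** *Fix $n\ge2$ and $R\ge6$. For every sufficiently small $\varepsilon>0$, there is a finite family of uncapacitated markets with $n+1$ firms and a continuum of scenarios, with data bounded independently of $\varepsilon$, such that:*

(a) *every market in the family has an equilibrium in $\mathcal F$;*

(b) *an aggregate method that returns an $\varepsilon$-equilibrium with probability at least $1/2$ on each of them needs $\Omega(\varepsilon^{-n/(n+1)})$ queries in the worst case.*

**Proof.** Choose $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta(0)=1$, $\zeta''(0)<0$, $|\zeta|<1$ elsewhere, and vanishing moments of orders $0,\dots,n-2$. To obtain it, take a narrow peak and cancel its small moments by a combination of fixed functions supported in $(\frac14,\frac12)$. Then $\zeta=\phi^{(n-1)}$ for some $\phi\in C_c^\infty(-\frac12,\frac12)$.

Divide $X$ into $s^{-n}$ cubes of side $s$, where $1/s$ is a large integer. For the cube with center $\xi$, put

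$$Z_\xi(x)=\prod_l\zeta\Big(\frac{x_l-\xi_l}s\Big),\qquad U_i^\xi=U_i^0+4Z_\xi.$$

We first show that $U^\xi$ has an equilibrium. Choose $\tau>0$ so that $\zeta''<0$ and $\zeta^{n-1}\ge1/2$ on $[-\tau,\tau]$. Let $Y=\prod_l[\xi_l-\tau s,\xi_l+\tau s]$. For small $s$, each payoff is concave in the player's own action on $Y$. By Kakutani's theorem, the game restricted to $Y$ has an equilibrium.

At that point, compare a deviation of player $i$ out of $Y$ with the action $\xi_i$. A deviation within the cube loses at least a fixed positive amount in $4Z_\xi$ and gains $O(s)$ in $U_i^0$. A deviation out of the cube loses at least $2$ and gains at most $1$. So the point is an equilibrium on $X$.

Next, suppose $x$ is outside the open cube with center $\xi$. One of players 1 and 2 has a deviation that gains at least $1/8$ in $U^0$. Moving its target by at most $s$ makes $Z_\xi$ vanish there and costs at most $2s$. For small $s$, every $(1/10)$-equilibrium of $U^\xi$ therefore lies in the open cube.

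We now represent $U^\xi$ by (10). Under the change of variables $z=z(6,x)$ in $\mathcal B_i^*$, the operator $-\frac12\partial_{\mathbf 1}$ becomes $\partial/\partial x_i$. We may thus take $\Psi_i=\Psi_i^0+\Psi_i^\xi$, where $\Psi_i^0$ is a fixed polynomial of degree at most $n+1$ and

$$\Psi_i^\xi=-4s^{n-1}\phi\Big(\frac{x_i-\xi_i}s\Big)\prod_{l\ne i}\zeta\Big(\frac{x_l-\xi_l}s\Big).$$

Since $D$ has order $2n$, we have $|D(\chi_r\Psi_i)|=O(s^{-n-1})$. So $\kappa=c_1s^{n+1}$ is admissible for all $\xi$, for some constant $c_1>0$. The shocks are bounded by $1$, and Theorem 10 gives (a).

Because $2n>n+1$, the function $D(\chi_r\Psi_i^0)$ vanishes on $|z|<r$, which contains the support of $\Psi_i^\xi$. The functions $\Psi_i^\xi$ are translates of each other. Hence $\int\eta_i^2$ does not depend on $\xi$.

By (11), $\pi_i(f)$ then depends on $\xi$ only through $4\kappa Z_\xi(x)$, where $x$ solves $z(6,x)=z(f)$ in $\mathcal B_i^*$. Prices, expected outputs, and $\pi_0$ do not depend on $\xi$. The supports of the $Z_\xi$ are compact and disjoint. So each query has a default answer, which it receives for all but at most $n$ values of $\xi$.

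Choose $s$ of order $\varepsilon^{1/(n+1)}$ so that $C\varepsilon/\kappa\le1/10$, with $C$ from Lemma 9(b). A successful output then identifies $\xi$. Fix the random choices of a method that makes at most $q$ queries, and run it on the default answers. This run is the true one for all but $nq$ values of $\xi$, and its output identifies at most one value. For uniformly random $\xi$, the success probability is thus at most $(nq+1)s^n$. Hence $q=\Omega(s^{-n})=\Omega(\varepsilon^{-n/(n+1)})$. □

The bound does not apply to methods that read individual scenarios.

## 6. Summary and Future Research

We asked how much of the theory of the conjectured game extends to the original one.

1. With unrestricted cost distributions, the forward game with $n+1$ firms contains every smooth $n$-player game on a cube. General existence and uniqueness theorems are therefore impossible. Inequality (12) shows that the number of firms is optimal.

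2. Refining the conjecture does not help as long as it uses only prices and expected outputs on a bounded set of positions. The missing information lies in the variances of individual outputs.

3. For aggregate methods, the number of queries grows from logarithmic in $1/\varepsilon$ for the conjectured game to at least order $\varepsilon^{-n/(n+1)}$ for the original game.

Our markets have widely dispersed, strongly correlated costs, and the factor $\kappa$ is small. The results thus concern incentives and positions, and they do not contradict the small relative profit differences reported by Shanbhag et al. (2011). They also do not cover independent costs or uncertainty in demand alone. We leave open the largest admissible ratio of the endpoints of the interval in Theorem 10, which lies between $6/5$ and $2$, and the exact exponent in Theorem 16.
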